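# Identifying Joint Quantile Effects from GWAS Summary Statistics: Invisible Variants and the Value of a Prior Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic consortia release association statistics for one single nucleotide polymorphism (SNP) at a time. For the conditional mean, these statistics and the genotype distribution determine the joint regression. We ask whether this remains true for the high conditional quantiles that matter in obesity, and obtain three answers in the linear quantile model. (1) Identification fails. A SNP that is independent of all other SNPs can affect a conditional quantile and yet be uncorrelated with every function of the trait. (2) The failure has a sharp order. If the statistics are computed on residuals from a prior prediction with error $\delta$, and the quantile function has $k$ bounded derivatives, the coefficients are determined to order $\delta^k$ in any dimension, and no better. (3) With $s$ active SNPs among $d$, an algorithm using $k$ marginal scans of $N$ individuals and a large enough genotype panel attains the minimax rate $\min\{\delta,\ \delta^k+\sqrt{s\log d/N}\}$. Summary statistics therefore deliver the individual-level rate exactly when $\delta\lesssim(s\log d/N)^{1/(2k)}$.

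**Keywords:** GWAS; Knowledge integration; Minimax rate; Partial identification; Quantile regression; Summary statistics

## 1 Introduction

Obesity is a property of the upper tail of body mass index (BMI), and many variants contribute to it together. A joint model for a high conditional quantile is therefore a natural target. J. Wang, Lian, Yu, Zu and Zhang (2024) fit such a model to 1,964 Framingham participants. Their Knowledge Integration Quantile Regression (KIQR) pulls the fit toward a prior prediction, built from the hits of a genome-wide association study (GWAS) of about 700,000 people. The large study is marginal and the small one is joint. Could the joint quantile model be fitted from marginal results alone, at the larger sample size? Or is there something that only the cohort can see?

For the mean, marginal results suffice. The identity $\beta=(Exx^\top)^{-1}Exy$ underlies joint analysis and penalized regression from summary statistics (Yang et al., 2012; Mak et al., 2017). Li, Cai and Li (2022) give the minimax rates when linkage disequilibrium (LD) is estimated from a reference panel. Marginal quantile scans are now run at biobank scale (Song et al., 2017; C. Wang et al., 2024), but joint quantile fits still use individual records (Wu, Wallin and Ionita-Laza, 2026). Marginal and conditional quantile effects are known to differ (Firpo, Fortin and Lemieux, 2009). Still, scans at all levels provide $d$ curves and the joint model has $d$ unknown curves, so one might expect to recover one set from the other.

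We show that this expectation is false, and determine how much can be recovered. Theorem 1 constructs two smooth linear quantile models, on three SNPs in Hardy–Weinberg equilibrium, in which each SNP has the same joint distribution with the trait. One SNP has opposite effects in the two models, although it is in LD with no other. Theorems 2 and 3 show that the worst-case ambiguity has order $\delta^k$, and give an algorithm that attains the resulting minimax rate. Theorem 4 shows that removing all LD does not remove the difficulty. At fixed heritability, no procedure converges faster than a power of $1/\log N$.

These results give the prior prediction of KIQR a second role. If it is subtracted from the trait *before* the consortium runs its scans, its error is raised to the power $k$. Up to sparsity factors, a cohort of size $N^{1/k}$ then lets marginal scans of $N$ people match the rate of their individual records.

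To our knowledge, neither identification nor the minimax rate has been established for this problem. Cross and Manski (2002) and Iwasawa and Nakanishi (2026) study partial identification of regressions from other kinds of aggregated data. Hausman et al. (2021) show that additive noise blurs quantile coefficients across levels. That mechanism, together with the deconvolution lower bound technique of Fan (1991), lies behind Theorem 4. Distributed quantile regression also refines a pilot estimate by score statistics (Chen, Liu and Zhang, 2019; Tan, Battey and Zhou, 2022), but it obtains a density-weighted Hessian from individual outcomes. Here that matrix must itself be inferred from marginal statistics.

Section 2 presents the model, an approximation to the scans, and the algorithm. Section 3 describes three examples. Section 4 states the theory, and Section 5 discusses its scope. All proofs are in the Supplementary Materials.

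## 2 Quantile Regression from Summary Statistics

### 2.1 Model

Let $y$ be the trait, and let $x\in\mathbb R^d$ contain an intercept, the SNPs and any other covariates. Fix a level $\tau$ and an interval $I=[\tau-\eta,\tau+\eta]\subset(0,1)$. We assume that the conditional quantiles satisfy
$$Q(u\mid x)=x^\top\beta_u,\qquad u\in I. \tag{1}$$
The target is $\beta_\tau$.

A fixed prior vector $\hat\beta^p$ satisfies $\|\hat\beta^p-\beta_\tau\|\le\delta$, where $\|\cdot\|$ is the Euclidean norm and $\delta$ is known. The prior need not be sparse. An ordinary GWAS corresponds to a prior with an intercept only. Put $r=y-x^\top\hat\beta^p$.

The *pairwise laws* are the $d$ distributions of $(x_j,r)$. They contain everything that one-at-a-time analyses estimate. A *scan* of $N$ independent individuals at threshold $t$ is
$$\hat m(t)=\frac1N\sum_{i=1}^N x_i\{\mathbf 1(r_i\le t)-\tau\},\qquad m(t)=E\hat m(t).$$
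Up to centering and scaling, its $j$th entry is the marginal quantile rank score of SNP $j$. The analyst also has an independent panel of $n_0$ covariate vectors without outcomes. We write $N=\infty$ or $n_0=\infty$ when the corresponding population quantities are known.

### 2.2 Approximation

Fix an integer $k\ge2$. For $a_1>0$, let $\sum_{l\ge1}c_lt^l$ be the inverse power series of $u\mapsto a_1u+\dots+a_{k-1}u^{k-1}$. For $l<k$, the coefficient $c_l$ is a polynomial in $1/a_1,a_2,\dots,a_l$, and
$$\partial c_l/\partial a_l=-a_1^{-l-1}. \tag{2}$$
For $a=(a_0,\dots,a_{k-1})$, define $\Psi_0,\dots,\Psi_{k-1}$ by
$$\sum_{l=1}^{k-1}c_l\,(t-a_0)^l=\sum_{i=0}^{k-1}\Psi_i(a)\,t^i. \tag{3}$$
With $a_0=x^\top(\beta_\tau-\hat\beta^p)$ and $a_i=x^\top\beta^{(i)}_\tau/i!$, this is a Taylor approximation to $P(r\le t\mid x)-\tau$. Derivatives of $\beta$ are taken in the level. For $k=2$ the approximation gives
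$$m(0)\approx-E\Big[\frac{xx^\top}{x^\top\beta'_\tau}\Big](\beta_\tau-\hat\beta^p),\qquad \frac{m(w)-m(0)}{w}\approx E\Big[\frac{x}{x^\top\beta'_\tau}\Big].$$
The second relation determines $\beta'_\tau$, and hence the $d\times d$ matrix in the first.

For general $k$, choose a spacing $w$ and define the $d\times k$ matrix $\hat\mu=(\hat\mu_0,\dots,\hat\mu_{k-1})$ by interpolation:
$$\hat m(lw)=\sum_{i=0}^{k-1}\hat\mu_i\,l^i,\qquad l=0,\dots,k-1. \tag{4}$$
We estimate the matrix $B^*$ with columns $B_i^*=w^i\beta^{(i)}_\tau/i!$. For a candidate $B$, put
$$a_0=x^\top(B_0-\hat\beta^p),\qquad a_i=x^\top B_i/w^i\quad(i\ge1).$$

Let $\kappa\ge1$ be the constant in Section 4. Obtain $\bar a$ from $a$ by clipping $a_1$ to $[1/\kappa,\kappa]$ and $a_2,\dots,a_{k-1}$ to $[-\kappa,\kappa]$. Define
$$\psi_i(a)=-\Psi_i(\bar a)+a_i-\bar a_i,\qquad M_i(B)=w^iE\{x\,\psi_i(a)\}.$$
The map $M$ involves only the law of $x$. The estimating equation is $\hat\mu+M(B)\approx0$, and we solve it over
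$$\mathcal C=\{B:\ \|B_0-\hat\beta^p\|\le\delta,\ \ \|B_i\|\le\kappa^2w^i\text{ for }i\ge1\}.$$

### 2.3 Computation

The map $M$ need not be a gradient, but it is strongly monotone on $\mathcal C$ when $w$ is a large multiple of $\delta$. A proximal iteration therefore converges geometrically, as in the monotone-operator approach of Juditsky and Nemirovski (2019). All matrix norms below are entrywise.

**Algorithm 1.**

1. Compute $\hat\mu$ from the $k$ scans by (4).
2. Split the panel into $T$ equal batches, and set $B=(\hat\beta^p,0,\dots,0)$.
3. For each batch in turn, estimate every entry of $M(B)$ by the median of $L$ block means. Call the result $\hat M$, and update
$$B\leftarrow\mathop{\arg\min}_{B'\in\mathcal C}\ \tfrac12\|B'-B+\nu(\hat\mu+\hat M)\|^2+\nu\lambda\|B'\|_1.$$
4. Output $\hat\beta=B_0$.

The update separates over columns. Each column requires soft thresholding and a search for one Lagrange multiplier.

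## 3 Examples

In all three examples $\hat\beta^p=0$, so $r=y$. The error $V$ is independent of the covariates. It has a Student $t_3$ distribution, shifted so that its distribution function satisfies $F(0)=\tau$. Its density is $f$.

Each example has the form $y=x^\top v(V)$ for a vector function $v$, and is increasing in $V$ when the effect curves have small derivatives. Then (1) holds at *every* level, with $\beta_u=v\{F^{-1}(u)\}$. The curve $g$ is chosen in the proofs. Independent fair signs with no effect are appended to reach dimension $d$.

### 3.1 Example 1

Let $(z_1,z_2)$ be the sum of two independent haplotypes. Each equals $(0,0)$, $(1,0)$ or $(1,1)$, with probabilities $p=0.49$, $q=0.02$ and $p$. Let $z_3\sim\mathrm{Binomial}(2,1/2)$ be independent of them.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,-1]$, to $1/2$ on $[-1/2,1/2]$, and to $0$ on $[1,\infty)$. Set
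$$y=V+z_1b\chi(V)+z_2b\{1-\chi(V)\}+z_3g(V).$$
Averaging over $z_1$ and $z_2$ mixes shifted distributions, which can cancel an oscillating effect of $z_3$. The rare haplotype acts like $(1,1)$ in the lower tail and like $(0,0)$ in the upper tail. This allows the oscillation to die out at both ends.

### 3.2 Example 2

Let $z\sim\mathrm{Bernoulli}(1/65)$, $Z\sim N(0,1)$ and a fair sign $\omega$ be independent. The covariates are $1$, $z$, $(1-z)Z$ and $\omega$. Set
$$y=(1+z)V+\rho(1-z)Z+\tfrac12(1+\omega)g(V).$$
Here $\omega$ is a binary marker, and $Z$ is an exposure present when $z=0$.

### 3.3 Example 3

Let $z_1,\dots,z_J,\omega$ be independent fair signs. Set
$$y=V+b(z_1+\dots+z_J)+\tfrac12(1+\omega)g(V).$$
This is one heterogeneous marker on an ordinary additive background, without LD.

## 4 Theoretical Properties

We use the following assumptions, with a constant $\kappa\ge1$.

* **(A1)** For every unit vector $v$, $E\exp\{(x^\top v)^2/\kappa^2\}\le2$ and $E(x^\top v)^2\ge\kappa^{-2}$.
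* **(A2)** Model (1) holds, and $u\mapsto\beta_u$ has $k$ continuous derivatives. Almost surely, for all $u\in I$, we have $1/\kappa\le x^\top\beta_u'\le\kappa$ and $|x^\top\beta_u^{(i)}|\le\kappa$ for $2\le i\le k$.
* **(A3)** The vectors $\beta_u$, $u\in I$, are supported on a common set of at most $s$ coordinates.
* **(A4)** $\|\hat\beta^p-\beta_\tau\|\le\delta\le\delta_0$.

Throughout, $d\ge2$. The positive constants $c,C,\delta_0,d_0$, and their indexed versions, depend only on $(\tau,\eta,k,\kappa)$. In the lower bounds, $\kappa$ exceeds a constant depending on $(\tau,\eta,k)$, so that the examples satisfy (A1) and (A2). We write $\|g\|_{C^l}=\max_{0\le i\le l}\sup|g^{(i)}|$.

**Theorem 1.** *In Example 1, let $b>0$ be sufficiently small. There are curves $g$, with $g(0)\ne0$ and $\|g\|_{C^k}$ arbitrarily small, such that $y$ has the same law given $z_3=0$ as given $z_3=2$. Consequently:*

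*(a) $\mathrm{cov}\{z_3,\phi(y)\}=0$ whenever $\phi(y)$ is integrable;*

*(b) replacing $z_3$ by $2-z_3$ in the formula for $y$ preserves the covariate law and all pairwise laws, but reverses the nonzero coefficient of $z_3$ at level $\tau$.*

**Remark 1.** In a linear mean model, a SNP that is independent of the others has equal marginal and joint effects. Theorem 1 shows that for quantiles, even the sign of its effect is lost. In particular, additivity and independence from the other SNPs do not imply the marginal signal conditions used in quantile screening, such as those of He, Wang and Hong (2013), for additively coded scans.

The following lemma is used in all three constructions.

**Lemma 1.** *Let $1\le l\le k$ and $\|G/f\|_{C^l}\le c$. Then $F(r)+G(r)=F(v)$ has a unique solution $r=v+\gamma(v)$, and $V+\gamma(V)$ has distribution function $F+G$. Moreover,*
$$\|\gamma\|_{C^l}\le C\|G/f\|_{C^l},\qquad \frac{|G(r)|}{2f(r)}\le|\gamma(v)|\le\frac{2|G(r)|}{f(r)}.$$

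We next bound the error of the algorithm.

**Theorem 2.** *Assume (A1)–(A4). For suitable constants, run Algorithm 1 with $w=C_1\delta$, $\nu=c_1$, $T=\lceil C_2\log(1/\delta)\rceil$, $L=\lceil C_3\log(dT)\rceil$ and*
$$\lambda=C_4\big\{\sqrt{\log d/N}+\delta\sqrt{TL/n_0}\big\}.$$
*If $n_0\ge TL$, then with probability at least $1-1/d$,*
$$\|\hat\beta-\beta_\tau\|\le C\min\bigg\{\delta,\ \ \delta^k+\sqrt{\frac{s\log d}{N}}+\delta\sqrt{\frac{sTL}{n_0}}\bigg\}.$$
*For $N=n_0=\infty$, the bound $C\delta^k$ holds deterministically and without (A3). Hence two models satisfying (A1), (A2) and (A4), with the same prior, covariate law and pairwise laws, have coefficients at level $\tau$ within $C\delta^k$ of each other.*

**Remark 2.** The panel term is negligible once $n_0\ge\delta^2NTL/\log d$.

To interpret $\delta$ in an ordinary GWAS, let $h$ be the norm of the slopes in $\beta_\tau$. Then $h^2\asymp\mathrm{var}\{Q(\tau\mid x)\}$ measures the heritability of the quantile. By (A1) and (A2), for small $h$ the marginal $\tau$-quantile of $y$ lies within $Ch$ of the intercept. Using it as the prior gives $\delta\asymp h$.

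**Remark 3.** For $k=2$, (A2) is essentially the local Lipschitz density condition of J. Wang et al. (2024), but with linearity on an interval of levels. Linearity at $\tau$ alone would not suffice.

To see this, let $z_1,z_2$ be independent fair signs. Let $F_0$ be a smooth distribution function with $F_0(0)=\tau$ and constant density $f_0$ on $[-2,2]$. Let $G$ be smooth and supported in $[-1,1]$, with $|G'|\le f_0/2$ and $G(t)=f_0t/2$ near zero. The two conditional distribution functions
$$F_0(t-bz_1)\pm z_1z_2G(t)$$
have the same pairwise laws. For small $b$, their $\tau$-quantiles are $(4b/3)(z_1\mp z_2/2)$. The ambiguity then has order $\delta$.

Theorem 2 rests on two lemmas.

**Lemma 2.** *Assume (A1), (A2), (A4) and $\delta\le w\le1$. Then $B^*\in\mathcal C$ and $\|E\hat\mu+M(B^*)\|\le Cw^k$.*

**Lemma 3.** *Assume (A1) and $w+\delta/w\le c$. For all $B,B'\in\mathcal C$,*
$$\langle M(B)-M(B'),B-B'\rangle\ge c_*\|B-B'\|^2,\qquad \|M(B)-M(B')\|\le C_*\|B-B'\|.$$

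We now turn to optimality. Let $\mathcal P$ be the class of models satisfying (A1)–(A4) with $\hat\beta^p=0$. A *$K$-scan procedure* knows the law of $x$, chooses $K$ thresholds, possibly as functions of $r_1,\dots,r_N$, and observes $\hat m$ at those thresholds.

**Theorem 3.** *Let $d\ge d_0$ and $4\le s\le\sqrt d$.*

*(a) There are two models in $\mathcal P$, linear at every level, that have the same covariate law and pairwise laws, and whose coefficients at level $\tau$ are at least $c\delta^k$ apart.*

*(b) For every $N$ and every $K\le\delta^{2-2k}$, each $K$-scan procedure satisfies*
$$\sup_{\mathcal P}P\bigg[\|\hat\beta-\beta_\tau\|\ge c\min\Big\{\delta,\ \delta^k+\sqrt{s\log d/N}\Big\}\bigg]\ge\frac14.$$

**Remark 4.** Together, Theorems 2 and 3 give the minimax rate when the panel term is negligible. They also show that $k$ scans are as good in order as $\delta^{2-2k}$ scans. Some limit on $K$ is necessary in (b), because $N$ scans can reveal every individual record. Part (a) covers all population summaries of single SNPs, however many are used.

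**Remark 5.** Suppose a cohort of size $n$ supplies a prior with the usual error $\delta\asymp\sqrt{s\log d/n}$ (see Belloni and Chernozhukov, 2011). With a large panel, scans of the residuals then give error of order at most
$$(s\log d/n)^{k/2}+\sqrt{s\log d/N}.$$
Thus $n\gtrsim N^{1/k}(s\log d)^{1-1/k}$ suffices for the individual-level rate at sample size $N$. Scans of the raw trait have worst-case error of order at least $h^k$, however large $N$ is.

**Theorem 4.** *Let $N\ge2$, $J=\lceil\log N/\log(1/\delta)\rceil$, $J+2\le s\le d$ and $K\le\delta^{2-2k}$. Restrict $\mathcal P$ to models whose non-intercept covariates are independent fair signs. Each $K$-scan procedure still satisfies*
$$\sup P\big\{\|\hat\beta-\beta_\tau\|\ge c\,(\delta/\sqrt J)^k\big\}\ge\frac14.$$

**Remark 6.** When $N$ is polynomial in $1/\delta$, the term $\delta^k$ is therefore unavoidable even without LD. For fixed $\delta$, the error is at least of order $(\log N)^{-k/2}$.

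The lower bounds use two more lemmas.

**Lemma 4.** *In Example 2, let $0<\rho\le1$ and $\theta=c_0\rho^k$, with $c_0$ sufficiently small. There is a curve $g$ such that $\omega$ is independent of $y$ and*
$$|g(0)|\ge c\theta,\qquad \|g\|_{C^l}\le C\theta\rho^{-l}\quad(0\le l\le k).$$
*The constants $c$ and $C$ do not depend on $c_0$.*

**Lemma 5.** *Let $\hat\beta^p=0$. Let the covariate $\omega$ be a fair sign independent of the other covariates $x_-$. Compare a model with the one obtained by reversing $\omega$. The total variation distance between the two laws of $K$ scans is at most*
$$N\,E|E(\omega\mid y)|+C\sqrt K\,\|E(\omega\mid y,x_-)\|_\infty.$$

## 5 Discussion

A small cohort can contain information about conditional quantiles that population marginal summaries do not. In Lemma 4, the active marker can be exchanged with any null marker without changing a pairwise law. This supports the premise of KIQR, although it says nothing about the particular loci reported with it. The results also suggest an order of work: fit the cohort first, and ask the consortium to scan the residuals.

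The invisible effects constructed here oscillate across levels. They show how finely marginal statistics can resolve an effect curve, and we do not claim that they are common in human traits. Theorem 1 does not quantify the effect size, and the sharp size in Theorem 3(a) uses one continuous covariate. We have not shown that the panel term is optimal. We also leave open whether exact invisibility can occur when all SNPs are independent and the trait has a finite mean.

# Supplementary Materials: Theoretical Proof

Write $\langle v\rangle=(1+v^2)^{1/2}$. The error density in Section 3 satisfies $f(v)\asymp\langle v\rangle^{-4}$ and $|f^{(l)}|\le C_lf$ for every $l$. We use Schauder's theorem in the following form: a continuous map from a nonempty closed convex subset of a Banach space into a compact subset of that set has a fixed point.

## S.1 Proof of Theorem 1

**Proof of Theorem 1.** Put $\gamma=2g$, and write the distribution function of $V+\gamma(V)$ as $F+G$. We construct $G$ and recover $\gamma$ from Lemma 1.

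*Step 1: the equation.* Let $\pi_{\ell m}$ be the probability of carrying $\ell$ copies of haplotype $(1,0)$ and $m$ copies of $(1,1)$. Such a person has
$$y=V+\ell b\chi(V)+mb+z_3\gamma(V)/2.$$
Let $G_\ell$ be the distribution function of $V+\gamma(V)+\ell b\chi(V)$ minus that of $V+\ell b\chi(V)$. Its graph is the image of the graph of $G$ under the map
$$(r,a)\mapsto\big(t,\ F(v)-F\{(\mathrm{id}+\ell b\chi)^{-1}(t)\}\big),\qquad v=F^{-1}\{F(r)+a\},\quad t=r+\ell b\chi(v). \tag{S1}$$
We use (S1) to define $G_\ell$ when $G$ is given only on an interval. Where $\chi$ is constant near $r$ and $v$, the function $G_\ell$ is a translate of $G$.

Since $G_0=G$, the two homozygotes of $z_3$ have the same trait distribution if and only if, for all $t$,
$$G(t+b)+2G(t)+G(t-b)+\mathcal RG(t)=0,\qquad \mathcal RG(t)=p^{-2}\sum_{\ell\ge1,\,m}\pi_{\ell m}G_\ell(t+b-mb). \tag{S2}$$
Because $\ell+m\le2$, every term evaluates $G$ at a point of $[t-b,t+b]$.

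*Step 2: a bound on $\mathcal R$.* Write $|G|_r=\max_{i\le k+1}|G^{(i)}(r)|$. For $|r|\le5$ and small $a,b$, the map (S1) is smooth in $(r,a,b)$. It preserves the axis $a=0$, and it is the identity when $b=0$.

It therefore sends the vector of derivatives of $G$ at $r$ to that of $G_\ell$ at $t$ by a smooth map, which fixes zero and is the identity when $b=0$. By the mean value theorem, there is $a_*>0$ such that $|G_\ell|_t\le2|G|_r$ whenever $b$ is small and $|G|_r\le a_*$. Since $2(1-4p^2)/p^2<1/2$,
$$|\mathcal RG|_t\le\tfrac12\sup_{|r-t|\le b}|G|_r. \tag{S3}$$
We take $a_*$ small enough that $|v-r|\le1/8$ in (S1).

*Step 3: a solution on a bounded interval.* Put $t_0=b/4$ and $W(r)=8^{|r-t_0|/b}$. Choose $A>0$ with $A\,8^{4/b}\le a_*$. Fix a smooth function $\phi$ supported in $[-b/8,b/8]$, with $\phi(0)\ne0$ and $\|\phi\|_{C^{k+1}}\le A$.

Let $\mathcal K$ consist of the $C^{k+1}$ functions on $[t_0-4,t_0+4]$ that equal $\phi$ on $[t_0-b,t_0+b]$ and satisfy $|G|_r\le AW(r)$. Define $\mathcal TG=\phi$ on $[t_0-b,t_0+b]$, and elsewhere by
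$$\mathcal TG(t+b)=-2G(t)-G(t-b)-\mathcal RG(t),\qquad t>t_0,$$
$$\mathcal TG(t-b)=-2G(t)-G(t+b)-\mathcal RG(t),\qquad t<t_0.$$
For $t$ near $t_0$, we have $\chi=1/2$ at all points involved. The right sides then evaluate $G=\phi$ near odd multiples of $b/4$, where it vanishes. Hence the pieces of $\mathcal TG$ join smoothly.

For $t>t_0$, both $|G|_t$ and $|G|_{t-b}$ are at most $AW(t+b)/8$. With (S3), this gives
$$|\mathcal TG|_{t+b}\le\big(\tfrac28+\tfrac18+\tfrac12\big)AW(t+b).$$
The case $t<t_0$ is symmetric, so $\mathcal T\mathcal K\subset\mathcal K$. The closure of $\mathcal K$ in $C^k$ is compact and convex, and $\mathcal T$ is continuous on it. Schauder's theorem gives a fixed point $G$. It solves (S2) for $|t-t_0|\le4-b$.

*Step 4: the tails.* For $t\ge2$, equation (S2) reads
$$(p+q)^2G(t+b)+2p(p+q)G(t)+p^2G(t-b)=0.$$
For $t\le-2$, it is the same equation with $t+b$ and $t-b$ exchanged. Extend $G$ outward by these recurrences. The extension is $C^k$, because each recurrence already holds on an open interval before the junction.

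In each outward direction, the characteristic polynomial has the double root $-p/(p+q)$, of modulus less than one. So $G$ and its first $k$ derivatives decay exponentially, and $\|G/f\|_{C^k}\le C(b)A$. For small $A$, Lemma 1 gives $\gamma$ with arbitrarily small $C^k$ norm. In particular $|v-r|\le1/8$ everywhere, so the recurrences are indeed (S2) in the tails. Finally, $G(0)\ne0$ implies $\gamma(0)\ne0$.

Part (a) follows from
$$\mathrm{cov}\{z_3,\phi(y)\}=\tfrac14\big[E\{\phi(y)\mid z_3=2\}-E\{\phi(y)\mid z_3=0\}\big].$$
For (b), the reversal leaves the joint law of $y$ and the other covariates unchanged. It exchanges the laws of $y$ given $z_3=0$ and $z_3=2$, which are equal. $\Box$

**Proof of Lemma 1.** Define $\Phi(r,a)$ by
$$\int_0^{\Phi(r,a)}\frac{f(r+t)}{f(r)}\,dt=a.$$
The integrand equals one at $t=0$, and all its partial derivatives are bounded on $\mathbb R\times[-1,1]$. By the implicit function theorem, $\Phi$ is defined for $|a|\le c$, has bounded derivatives, and satisfies $|a|/2\le|\Phi|\le2|a|$. Since $\Phi(r,0)=0$, its derivatives in $r$ alone are $O(|a|)$.

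The function $v(r)=r+\Phi\{r,G(r)/f(r)\}$ solves $F(v)=F(r)+G(r)$. By the chain rule, it is within $C\|G/f\|_{C^l}$ of the identity in $C^l$. It is therefore increasing, and its inverse $\mathrm{id}+\gamma$ satisfies a bound of the same form. $\Box$

## S.2 Proof of Theorem 2

**Proof of Theorem 2.** Choose $C_1$ large and then $\delta_0$ small, so that Lemma 3 applies. With $\nu=c_*/C_*^2$, the map $B\mapsto B-\nu M(B)$ is Lipschitz on $\mathcal C$ with a constant $\alpha<1$.

*Sampling error.* Each entry of a scan is an average of sub-Gaussian variables. By (4) and a union bound,
$$\|\hat\mu-E\hat\mu\|_\infty\le C\sqrt{\log d/N}$$
with probability at least $1-1/(2d)$.

On $\mathcal C$, we have $\|\psi_0\|_{L^4}\le C\delta$ and $\|\psi_i\|_{L^4}\le C$ for $i\ge1$. Thus each $w^ix_j\psi_i$ has standard deviation at most $C\delta$. The current iterate is independent of the next batch. By Chebyshev's inequality within blocks and Hoeffding's inequality across blocks, each median has error at most $C\delta\sqrt{TL/n_0}$, except with probability $e^{-L/8}$.

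A union bound over the $kdT$ medians shows that, with total probability at least $1-1/d$, every iteration satisfies
$$\|\hat\mu-E\hat\mu+\hat M-M(B)\|_\infty\le\lambda.$$

*One iteration.* On this event, Lemma 2 allows us to write $B-\nu(\hat\mu+\hat M)=B^*+e+e'$, where
$$\|e\|\le\alpha\|B-B^*\|+Cw^k,\qquad \|e'\|_\infty\le\nu\lambda.$$
Let $B^+$ be the next iterate and $D=B^+-B^*$. The matrix $B^*$ lies in $\mathcal C$ and has at most $ks$ nonzero entries. The optimality condition for $B^+$ gives
$$\|D\|^2\le\langle e,D\rangle+\nu\lambda\big(\|D\|_1+\|B^*\|_1-\|B^+\|_1\big)\le\big(\|e\|+2\nu\lambda\sqrt{ks}\big)\|D\|.$$
Therefore
$$\|B^+-B^*\|\le\alpha\|B-B^*\|+C(\delta^k+\lambda\sqrt s).$$

The initial error is at most $C\delta$, and $\alpha^T\le\delta^k$ for large $C_2$. Iterating gives the second bound in the minimum. The first holds because $\hat\beta$ and $\beta_\tau$ both lie within $\delta$ of $\hat\beta^p$.

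When $N=n_0=\infty$, we have $\lambda=0$, so sparsity plays no role. The output then depends only on the prior, the covariate law and the pairwise laws. This proves the last assertion. $\Box$

**Proof of Lemma 2.** By (A1) and (A2), $\|\beta_\tau^{(i)}\|\le\kappa\|x^\top\beta_\tau^{(i)}\|_{L^2}\le\kappa^2$. Hence $B^*\in\mathcal C$. At $B^*$ no clipping occurs, so $\psi_i=-\Psi_i$.

Within distance $\eta/\kappa$ of $x^\top\beta_\tau$, the conditional distribution function is the inverse of $u\mapsto x^\top\beta_u$. It has $k$ bounded derivatives there, so
$$\Big|P(y\le x^\top\beta_\tau+e\mid x)-\tau-\sum_{l=1}^{k-1}c_le^l\Big|\le C|e|^k.$$
The same bound holds for $|e|\ge\eta/\kappa$, because the probability and the $c_l$ are bounded.

Set $e=t-a_0$ and use (3). Assumption (A1) gives $\|E(xR)\|\le C\|R\|_{L^2}$ for any variable $R$, and also $\|a_0\|_{L^{2k}}\le C\delta$. Hence
$$\Big\|m(t)-\sum_{i=0}^{k-1}t^iE\{x\Psi_i(a)\}\Big\|\le C(|t|+\delta)^k.$$
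Take $t=lw$ and invert the fixed Vandermonde matrix in (4). $\Box$

**Proof of Lemma 3.** By (3),
$$\Psi_i=\sum_{j=\max(i,1)}^{k-1}\binom ji c_j\,(-a_0)^{j-i}.$$
At clipped arguments, the $c_j$ and their derivatives are bounded. On $\mathcal C$, we have $\|a_0\|_{L^{2k}}\le C\delta$. Define $H_{il}=w^{i-l}\,\partial\psi_i/\partial a_l$, taking either one-sided derivative at a clipping boundary. There are three cases.

* If $l<i$, then $\|H_{il}\|_{L^2}\le Cw$.
* If $l>i$, only the terms with $j\ge l$ depend on $a_l$. So $\|H_{il}\|_{L^2}\le C(\delta/w)^{l-i}\le C\delta/w$.
* If $l=i$ and $a_i$ is clipped, then $H_{ii}=1$. If it is not clipped, then (2), or $c_1=1/a_1$ when $i=0$, shows that $H_{ii}$ equals $\bar a_1^{-i-1}$ plus terms with positive powers of $a_0$.

Thus $H$ is a diagonal matrix with entries in $[\kappa^{-k},\kappa^k]$, plus a matrix whose entries have $L^2$ norm at most $C(w+\delta/w)$.

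Put $D=B-B'$ and integrate along the segment from $B'$ to $B$, which lies in $\mathcal C$. For every matrix $D'$,
$$\langle M(B)-M(B'),D'\rangle=\int_0^1\sum_{i,l}E\{(x^\top D'_i)H_{il}(x^\top D_l)\}\,dt.$$
By (A1) and Hölder's inequality with exponents $(4,2,4)$, this is at most $C\|D\|\|D'\|$. For $D'=D$, it is at least $\{\kappa^{-k-2}-C(w+\delta/w)\}\|D\|^2$. Both claims follow. $\Box$

## S.3 Proof of Theorems 3 and 4

We begin with a bound for Examples 2 and 3. Given the other covariates, $y$ is a shift of $\ell V$ when $\omega=-1$, and the same shift of $\ell V+g(V)$ when $\omega=1$, where $\ell\in\{1,2\}$. At the point $\ell v+g(v)$, the two unshifted densities are
$$f\{v+g(v)/\ell\}/\ell\qquad\text{and}\qquad f(v)/\{\ell+g'(v)\}.$$
Since $\log f$ is Lipschitz, for small $\|g\|_{C^1}$ we obtain
$$\|E(\omega\mid y,x_-)\|_\infty\le C\|g\|_{C^1}. \tag{S4}$$

**Proof of Theorem 3.** Apply Lemma 4 with $\rho=\delta/2$, and compare Example 2 with the model obtained by reversing $\omega$. Both have four active covariates. Both satisfy (A1) and (A2), because $\|g\|_{C^k}\le Cc_0$. Both satisfy (A4), because $\|\beta_\tau\|\le\rho+|g(0)|\le\delta$.

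Reversal preserves the law of $(x_-,y)$. It also preserves the law of $(\omega,y)$, since $\omega$ is independent of $y$. The two coefficients of $\omega$ differ by $|g(0)|\ge cc_0\delta^k$. This proves (a).

By Lemma 5 and (S4), the two laws of the scans are within total variation distance $Cc_0\sqrt K\delta^{k-1}$. This is at most $1/2$ for small $c_0$. Under one of the two models, any procedure therefore has error at least $|g(0)|/2$ with probability at least $1/4$.

For the other term, give the procedure all individual records. Let $x=(1,z)$, where $z$ consists of independent fair signs, and let $y=V+a\,z^\top v$. The Varshamov–Gilbert bound provides at least $\exp(cs\log d)$ vectors $v\in\{0,1\}^{d-1}$ of weight $s-1$, with pairwise Hamming distances at least $cs$.

The Kullback–Leibler divergence between shifts of $f$ is at most a constant times the squared shift. The pairwise divergences between the sample laws are therefore at most $CNa^2s$. Take
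$$a=c\min\{\sqrt{\log d/N},\ \delta/\sqrt s\},$$
with $c$ small. All these models lie in $\mathcal P$. Fano's inequality gives error at least a constant times $\min\{\sqrt{s\log d/N},\delta\}$, with probability at least $1/4$. The larger of the two lower bounds proves (b). $\Box$

**Proof of Theorem 4.** In Example 3, take $b=\delta/(2\sqrt J)$, $\xi=\pi/(2b)$ and $\theta=c_0b^k$. Let $\varphi$ be the standard normal density. Obtain $g$ from Lemma 1 with
$$G(t)=\theta\varphi(t)\cos(\xi t).$$
Then $\|g\|_{C^l}\le C\theta\xi^l$ for $l\le k$. In particular, $|\xi g(0)|\le Cc_0$, so the last bound in Lemma 1 gives $|g(0)|\ge c\theta$. The model and its reversal both lie in $\mathcal P$.

For any function $\phi$, averaging $e^{i\xi t}\phi(t)$ over the shifts $\pm b$ gives $ie^{i\xi t}\Delta\phi(t)$, where
$$\Delta\phi(t)=\tfrac12\{\phi(t+b)-\phi(t-b)\},\qquad \|\Delta\phi\|_{L^1}\le b\|\phi'\|_{L^1}.$$
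The distribution functions of $y$ given $\omega=\pm1$ therefore differ by $\theta\,\mathrm{Re}(i^Je^{i\xi t})\,\Delta^J\varphi(t)$. The Hermite polynomial formula gives $\|\varphi^{(j)}\|_{L^1}\le\sqrt{j!}$. Differentiating the difference and integrating its absolute value, we get
$$E|E(\omega\mid y)|\le\tfrac12\theta\big(\xi+\sqrt{J+1}\big)(b\sqrt J)^J\le\theta\xi\,\delta^J\le2c_0/N.$$
By Lemma 5 and (S4), the two laws of the scans are within total variation distance $Cc_0\le1/2$. The two-point argument in the proof of Theorem 3 now applies. $\Box$

**Proof of Lemma 4.**

*Step 1: the equation.* Given a function $\zeta$, put $H(r)=\theta\zeta(r/\rho)$. Obtain $\gamma$ from Lemma 1 with $G=H/2$, and set $g=2\gamma$. Define $\mathcal N\zeta$ by
$$P\{V+g(V)\le t\}-F(t)=\theta(\zeta+\mathcal N\zeta)(t/\rho).$$
Switching $\omega$ from $-1$ to $1$ changes the distribution function of $y$ at $t$ by $H(t/2)/2$ when $z=1$. It changes it by $\theta E(\zeta+\mathcal N\zeta)(t/\rho-Z)$ when $z=0$. These cases have probabilities in the ratio $1:64$. Setting $t=2\rho v$, we see that $\omega$ is independent of $y$ exactly when
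$$\zeta+\mathcal S\zeta+\mathcal S\mathcal N\zeta=0,\qquad \mathcal S\phi(v)=128\,E\phi(2v-Z). \tag{S5}$$
In terms of Fourier transforms,
$$\widehat{\mathcal S\phi}(\xi)=64\,e^{-\xi^2/8}\,\hat\phi(\xi/2). \tag{S6}$$

*Step 2: a null function of $\mathrm{Id}+\mathcal S$.* Let $\sigma=6+i\pi/\log2$, so that $64\cdot2^{-\sigma}=-1$. By (S6), the inverse Fourier transform of $|\xi|^\sigma e^{-\xi^2/6}$ is annihilated by $\mathrm{Id}+\mathcal S$. Functions of this form are familiar as eigenfunctions of the Fokker–Planck operator on weighted spaces (Gallay and Wayne, 2002).

The value of this function at zero is a nonzero multiple of $\Gamma\{(\sigma+1)/2\}$. Normalizing and taking the real part gives a real null function $\zeta_0$ with $\zeta_0(0)=1$. Moreover,
$$|\zeta_0^{(l)}(v)|\le C_l\langle v\rangle^{-7}.$$
To check this for $|v|\ge1$, split the Fourier integral smoothly at $|\xi|\asymp1/|v|$. The inner part is $O(|v|^{-7})$. Eight integrations by parts bound the outer part by $C|v|^{-8}\int_{1/|v|}^\infty\xi^{-2}\,d\xi$.

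*Step 3: invertibility under faster decay.* Let $X$ be the Banach space of continuous functions with finite norm $\sup_v\langle v\rangle^9|\phi(v)|$. Differentiating the Gaussian kernel gives
$$|(\mathcal S\phi)^{(l)}(v)|\le C_l\|\phi\|_X\langle v\rangle^{-9}.$$
Also, $128\langle v\rangle^9E\langle2v-Z\rangle^{-9}\to1/4$ as $|v|\to\infty$. A cutoff at large $|v|$ therefore splits $\mathcal S$ into a compact operator and an operator of norm at most $1/2$. By the Fredholm alternative, $\mathrm{Id}+\mathcal S$ is invertible on $X$ if it is injective.

Suppose $\phi\in X$ and $\phi=-\mathcal S\phi$. Then $\hat\phi\in C^7$. If its first nonzero Taylor coefficient at zero had order $l\le6$, then (S6) would give $1=-64\cdot2^{-l}$, which is impossible. So $\hat\phi(\xi)=O(|\xi|^7)$. Iterating (S6) yields
$$|\hat\phi(\xi)|\le64^j|\hat\phi(2^{-j}\xi)|\to0.$$
Thus $\phi=0$.

*Step 4: the nonlinear term.* For $R\in X$ with $\|R\|_X\le\epsilon_0$, define
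$$\zeta_R=\zeta_0-\mathcal S(\mathrm{Id}+\mathcal S)^{-1}R.$$
For a small absolute constant $\epsilon_0$, we have $\zeta_R(0)\ge1/2$ and $|\zeta_R^{(l)}|\le C\langle v\rangle^{-7}$ for $l\le k$. Since $(\mathrm{Id}+\mathcal S)\zeta_R=-\mathcal SR$, any fixed point of $R\mapsto\mathcal N\zeta_R$ solves (S5).

Take $\zeta=\zeta_R$ in Step 1. Since $\rho\le1$, the function $1/f$ and its derivatives are $O(\langle r/\rho\rangle^4)$. Hence
$$|(H/f)^{(l)}(r)|\le C\theta\rho^{-l}\langle r/\rho\rangle^{-3},\qquad l\le k.$$
For small $c_0$, Lemma 1 applies and gives $\|g\|_{C^l}\le C\theta\rho^{-l}$. In particular, $|g|\le\rho$ and $|g'|\le1/2$.

Fix $v$, and put $r=v+g(v)/2$ and $t=v+g(v)$. The weights $\langle\cdot/\rho\rangle$ are comparable throughout the interval between $v$ and $t$. We have $P\{V+g(V)\le t\}=F(v)$ and $H(r)=2\{F(v)-F(r)\}$. Therefore
$$\theta\,\mathcal N\zeta(t/\rho)=\{2F(r)-F(v)-F(t)\}+\{H(r)-H(t)\}.$$
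The first bracket is a second difference, so it is $O\{f(r)g(v)^2\}$. The second is $O\{|g(v)|\,\theta\rho^{-1}\langle t/\rho\rangle^{-7}\}$. By Lemma 1,
$$|g(v)|\le2|H(r)|/f(r)\le C\theta\langle t/\rho\rangle^{-3}.$$
Combining these bounds gives, for all $u$,
$$|\mathcal N\zeta_R(u)|\le C(\theta/\rho)\langle u\rangle^{-10}\le Cc_0\langle u\rangle^{-10}.$$

For small $c_0$, the map $R\mapsto\mathcal N\zeta_R$ thus sends the ball of radius $\epsilon_0$ into itself. For fixed $\theta$ and $\rho$, its image is uniformly Lipschitz, because $V+g(V)$ has a bounded density. Together with the extra power of decay, this makes the image relatively compact in $X$. Convergence of $R$ in $X$ implies pointwise convergence of $\mathcal N\zeta_R$, and hence convergence in $X$ by compactness. Schauder's theorem gives a fixed point.

Finally, $r=\gamma(0)$ satisfies $|r|/\rho\le Cc_0$, so $\zeta_R(r/\rho)\ge1/4$. Lemma 1 then gives $|g(0)|\ge c\theta$. $\Box$

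**Proof of Lemma 5.** The thresholds divide the individuals into at most $K+1$ bins, determined by $y_1,\dots,y_N$. Reveal every pair $(y_i,x_{-,i})$, together with the sum of the $\omega_i$ in each bin. The scans are functions of these data. Let $P_0$ be the law of these data when the $\omega_i$ are fair signs independent of everything else. We compare each model with $P_0$.

Put $\mu=\|E(\omega\mid y,x_-)\|_\infty$. We may assume that $\mu\sqrt K$ is small, since otherwise the claim is trivial. Replace the conditional mean of $\omega_i$ by
$$\mu_i=E(\omega_i\mid y_i,x_{-,i})-E(\omega_i\mid y_i).$$
This changes the law by at most $\tfrac N2E|E(\omega\mid y)|$ in total variation. Given the outcomes, the $\mu_i$ are independent, centered and bounded by $2\mu$.

Consider a bin of size $n$. Let $e_j$ be the elementary symmetric polynomial of degree $j$ in the variables of that bin. By exchangeability under $P_0$, the likelihood ratio of the bin sum is
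$$E_0\Big\{\prod_i(1+\mu_i\omega_i)\,\Big|\,\sum_i\omega_i\Big\}=\sum_{j=0}^n\binom nj^{-1}e_j(\mu_\cdot)\,e_j(\omega_\cdot).$$
This is the Krawtchouk expansion (Roos, 2001). The $e_j(\omega_\cdot)$ are orthogonal under $P_0$, with squared norms $\binom nj$. The second moment of the likelihood ratio is therefore $\sum_j\binom nj^{-1}e_j(\mu_\cdot)^2$.

Given the outcomes, centering and independence yield $Ee_j(\mu_\cdot)^2\le\binom nj(2\mu)^{2j}$. So the second moment has conditional expectation at most $(1-4\mu^2)^{-1}$, whatever the bin size. Different bins are conditionally independent. The chi-squared divergence from $P_0$ is thus at most
$$(1-4\mu^2)^{-K-1}-1\le CK\mu^2.$$
Total variation is at most half the square root of this divergence. The same bounds hold for the reversed model, with the same $P_0$, and the triangle inequality completes the proof. $\Box$
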